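# GLOBAL CONVERGENCE OF AN UNDAMPED QP-FREE NEWTON METHOD WITH ARBITRARILY SMALL RANDOM ERRORS FOR CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Writing both the slacks and the multipliers as squares turns the Kuhn-Tucker conditions into a smooth system of equations. QP-free hybrid methods use Newton's method for this system near a solution and rely on a second method to get there. We prove that, for convex quadratic programs, random errors of arbitrarily small relative size can replace the second method. If the program has a solution and its Newton matrix is not identically singular, the perturbed full-step iteration reaches every prescribed accuracy with probability one, from every start with positive slacks and multipliers. Under the Jacobian uniqueness conditions it converges Q-quadratically with probability one. The results cover linear programs and extend to linear complementarity problems with a P-matrix. They imply that the exact Newton iteration has no asymptotically stable cycle other than a solution. The proof rests on a volume that Newton's map never decreases locally. No polynomial iteration bound is claimed.

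## 1. Introduction

We study the convex quadratic programming problem

$$\begin{aligned}&\text{minimize}&&\tfrac12x^THx+c^Tx\\&\text{subject to}&&(A^Tx-b)_j\ge0,\quad j\in J=\{1,\dots,m\},\end{aligned}\tag{1.1}$$

where $H\in R^{n\times n}$ is symmetric positive semidefinite and $A\in R^{n\times m}$. The case $H=0$ is allowed. Products and squares of vectors are taken componentwise. With multipliers $u=v^2/2$ and slacks $t=y^2/2$, the Kuhn-Tucker conditions become

$$F(x,v,y)=\begin{bmatrix}Hx+c-Av^2/2\\ y^2/2-A^Tx+b\\ vy\end{bmatrix}=0.\tag{1.2}$$

No inequalities remain, and every real root gives a Kuhn-Tucker pair.

Newton's method for the nonlinear version of (1.2) underlies the QP-free methods of Kleinmichel, Richter and Schönefeld [10, 11] and the truncated method of Ni [15]. Ni proves local quadratic convergence when the linear systems are solved inexactly. For remote starting points he couples the iteration with a method of multipliers, and tests decide which of the two is used. This raises the question whether the second method is needed.

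For other formulations of the Kuhn-Tucker conditions some safeguard is needed, even for strictly convex quadratic programs. If only the slacks are squared, as in Ding and Wright [8], there are attracting roots with negative multipliers. The undamped semismooth Newton method converges globally for special classes such as M-matrices [9]. It can cycle for P-matrices [1] and for symmetric positive definite matrices [5], and such cycles can survive small errors (see Section 4). General convergence theorems for Newton-type methods therefore use a line search [6], an auxiliary index set [5], or a controlled step along a central path.

The situation for polynomial equations is similar. Newton's method for a complex quadratic with distinct roots converges off a line (Cayley [2]), but for cubics it can have attracting cycles. From degree four on, no purely iterative rational algorithm is generally convergent (McMullen [12]). The result closest in spirit to ours is due to Sumi [19]. He obtains almost sure convergence for polynomials in one variable by choosing a random complex step length in a disc about 1. The radius of his disc exceeds $1/2$, and small noise would not suffice.

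We show that (1.2) has no stable obstacle of this kind, in any dimension.

(1) Under assumption A1 below, the full-step Newton iteration with random errors of arbitrarily small relative size reaches any accuracy with probability one. This holds for every start with $u,t>0$, and the number of iterations has a geometric tail. No Slater point, uniqueness or strict complementarity is required (Theorem 3.7).

(2) If A2 also holds, the whole sequence converges Q-quadratically with probability one (Theorem 3.7).

(3) Under A1, every asymptotically stable cycle of the exact iteration is a root (Corollary 3.8).

(4) These results extend to solvable monotone linear complementarity problems and to those with a P-matrix. For a P-matrix the error may also be a random residual in the Newton equation, as in a truncated method (Theorem 3.9).

We know of no other formulation of (1.1) for which undamped Newton steps have been shown to have these properties.

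The main new ingredient is the volume inequality of Lemma 3.1. The use of a density in place of a Lyapunov function goes back, for differential equations, to Rantzer [16]. Chains of approximate iterates, and their relation to attractors and small noise, are due to Conley [3] and Ruelle [18]. Our induction over faces follows the finiteness proof for Murty's pivoting rule [14].

We use the Euclidean norm, and $\mathbf P$ and $\mathbf E$ denote probability and expectation. The assumptions on (1.1) are the following.

**Assumption 1 (A1)**

Problem (1.1) has a solution, and $\ker H\cap\ker A^T=\{0\}$.

Without the second condition $F'$ is singular everywhere. For a solvable problem the condition can be arranged by restricting $x$ to the orthogonal complement of this kernel.

**Assumption 2 (A2)**

Some Kuhn-Tucker pair satisfies the Jacobian uniqueness conditions: strict complementarity, linear independence of the active gradients, and positive definiteness of $H$ on the subspace orthogonal to these gradients.

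Under A2 the Jacobian $F'$ is nonsingular at the corresponding roots [15, Lemma 3.4].

Section 2 describes the algorithms, and Section 3 proves their convergence. Section 4 gives examples that mark the limits of the results.

## 2. Algorithms

### 2.1 The linear system and its reduced form

Put $z=(v,y)\in R^{2m}$ and $z_j=(v_j,y_j)\in R^2$, and let $|z_j|$ be the length of $z_j$. We always associate with $z$ the vectors $u=v^2/2$, $t=y^2/2$ and the matrices $U=\mathrm{diag}(u_j)$, $T=\mathrm{diag}(t_j)$. Let

$$\Omega=\{z:\ v_jy_j\ne0,\ j\in J\}.$$

For $z\in\Omega$, a Newton step for (1.2) consists of solving the symmetric system

$$\begin{pmatrix}-H&A\\A^T&TU^{-1}\end{pmatrix}\begin{pmatrix}x^+\\ \hat u\end{pmatrix}=\begin{pmatrix}c\\ b\end{pmatrix}\tag{2.1}$$

and setting, with $s=U^{-1}\hat u$,

$$v_j^+=v_j\frac{1+s_j}2,\qquad y_j^+=y_j\frac{1-s_j}2,\qquad j\in J.\tag{2.2}$$

This is the step of Algorithm 1a in [15], solved exactly and with all constraints retained. It does not depend on the current $x$, which we now eliminate. Define

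$$\mathcal L=\{(u,t):\ Hx+c=Au,\ t=A^Tx-b\ \text{ for some }x\}.$$

Under A1 the map $(x,u)\mapsto Hx-Au$ is onto $R^n$, and $x$ is determined by $(u,t)\in\mathcal L$. Hence $\mathcal L$ is an affine space of dimension $m$, and $x$ is an affine function on it. Its directions satisfy $du^Tdt=dx^TH\,dx\ge0$.

Write these directions as $(B_1\xi,B_2\xi)$, $\xi\in R^m$. The matrix $B_1+B_2$ is nonsingular, because $du=-dt$ forces $du=dt=0$. By multilinearity of the determinant, some matrix that takes each row from $B_1$ or from $B_2$ is nonsingular. After exchanging the names $u_j,t_j$ for some indices, we therefore have $\mathcal L=\{t=Mu+q\}$. Here $M$ is positive semidefinite, though not necessarily symmetric. The Kuhn-Tucker conditions become the linear complementarity problem

$$t=Mu+q,\qquad u\ge0,\quad t\ge0,\quad ut=0.\tag{2.3}$$

The Newton equations for (1.2) say that

$$(u+v\Delta v,\ t+y\Delta y)\in\mathcal L,\qquad y\Delta v+v\Delta y=-vy.$$

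They are unaffected by the exchange of names, and they are also the Newton equations for

$$G(z)=\begin{bmatrix}y^2/2-Mv^2/2-q\\ vy\end{bmatrix}=0.\tag{2.4}$$

In particular, $F'$ and $G'$ are nonsingular together.

From now on we work with (2.3) and (2.4), where $M$ is either positive semidefinite or a P-matrix, that is, a matrix with positive principal minors. In both cases all principal minors are nonnegative. We have $\det G'(z)=(-2)^mp(z)$, where

$$p(z)=\det(T+MU)=\sum_{I\subset J}\det M_{II}\prod_{j\in I}u_j\prod_{j\notin I}t_j\ \ge\ \prod_{j\in J}t_j.\tag{2.5}$$

Wherever $p(z)\ne0$, the Newton map $N(z)=(v^+,y^+)$ is given by (2.2) with

$$(T+MU)s=-q.\tag{2.6}$$

We write $\Delta z=N(z)-z$. The point $(\hat u,\hat t)=(Us,-Ts)$ lies in $\mathcal L$, and

$$\hat u=\frac{(v^+)^2-(\Delta v)^2}2,\qquad \hat t=\frac{(y^+)^2-(\Delta y)^2}2,\qquad \hat u\hat t\le0.\tag{2.7}$$

### 2.2 An undamped method with random errors

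Let $\zeta^0,\zeta^1,\dots$ be independent and uniformly distributed in the open unit ball $B$ of $R^{2m}$.

**Algorithm 1**

Step 0: Choose $z^0\in\Omega$, an error level $0<\eta\le1/4$ and a tolerance $0\le\tau<1$. Set $k=0$.

Step 1: Solve (2.1), or equivalently (2.6), at $z^k$, and compute the Newton step $\Delta z^k$.

Step 2: If $\|\Delta z^k\|<\tau$, stop and return $(\hat u,\hat t)$, together with $x^+$ in the case of (1.1).

Step 3: Set $z^{k+1}=z^k+\Delta z^k+\sigma(z^k)\zeta^k$, where

$$\sigma(z)=\eta\,\ell(z)\min\{1,\|\Delta z\|^2\},\qquad \ell(z)=1+\|z\|+\|\Delta z\|.\tag{2.8}$$

Increase $k$ by one and go to Step 1.

**Remarks:** (i) Each iteration solves one linear system. There is no merit function, and no step is shortened or rejected.

(ii) The set $\Omega$ contains no root, so $\sigma>0$ on $\Omega$. Hence all iterates lie in $\Omega$ with probability one, and the algorithm is well defined by (2.5).

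(iii) Suppose that $M$ is positive semidefinite and that $\mathcal L$ contains a point $(\bar u,\bar t)>0$. From $(\hat u-\bar u)^T(\hat t-\bar t)\ge0$ and (2.7) we get $\bar t^T\hat u+\bar u^T\hat t\le\bar u^T\bar t$, and then $\|N(z)\|\le C(1+\|\Delta z\|)$. Thus $\sigma\le C'\eta\min\{\|\Delta z\|,\|\Delta z\|^2\}$, so the error is also small relative to the Newton step.

### 2.3 A truncated version

For a P-matrix the error can be placed in the residual of the Newton equation, as in the inexact methods of [7, 15].

**Algorithm 2**

Step 0: Choose $z^0\in\Omega$, $\eta>0$ and $0\le\tau<1$. Set $k=0$.

Step 1: If $\|G(z^k)\|<\tau$, stop.

Step 2: Determine $z^{k+1}$ from

$$G'(z^k)(z^{k+1}-z^k)=-G(z^k)+\gamma^k,\qquad \gamma^k=\eta\min\{1,\|G(z^k)\|^2\}\,\zeta^k.\tag{2.9}$$

Increase $k$ by one and go to Step 1.

The truncation rule (3.5) of [15] has $1/(k+1)^2$ in place of the constant $\eta$, and it leaves no residual in the equations $vy=0$.

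## 3. Global Convergence

We first show, for a P-matrix, that suitably chosen small errors lead from any point to the solution. We then pass to semidefinite matrices and to random errors.

Three standard facts are used [4]. The matrix $M$ is a P-matrix if and only if every $\xi\ne0$ has an index $j$ with $\xi_j(M\xi)_j>0$. In that case (2.3) has exactly one solution for every $q$. The class of P-matrices is closed under taking principal submatrices and under principal pivots, that is, under exchanging $u_j$ and $t_j$.

Let $\nu$ be the measure on $\Omega$ with the positive density

$$\rho(z)=\frac{p(z)}{\prod_{j\in J}u_jt_j}.$$

**Lemma 3.1.** *Let all principal minors of $M$ be nonnegative. If $z\in\Omega$ and $N(z)\in\Omega$, then*

$$\rho(N(z))\,\det N'(z)\ \ge\ \rho(z).\tag{3.1}$$

**Proof:** The expression $G'(z)h$ is bilinear and symmetric in $z$ and $h$. Differentiating $G'(z)(N(z)-z)=-G(z)$ therefore gives $G'(z)N'(z)=G'(-\Delta z)$. Since $p$ is even,

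$$\det N'(z)=p(\Delta z)/p(z).$$

Put $\alpha_j=(1+s_j)/2$ and $\beta_j=(1-s_j)/2$. Then $N(z)=(\alpha v,\beta y)$ and $\Delta z=-(\beta v,\alpha y)$. Let $c_I\ge0$ be the terms of the sum (2.5) at $z$. We have

$$p(N(z))=\sum_Ic_I\prod_{j\in I}\alpha_j^2\prod_{j\notin I}\beta_j^2,\qquad p(\Delta z)=\sum_Ic_I\prod_{j\in I}\beta_j^2\prod_{j\notin I}\alpha_j^2.$$

By the Cauchy-Schwarz inequality,

$$p(N(z))\,p(\Delta z)\ \ge\ p(z)^2\prod_{j\in J}(\alpha_j\beta_j)^2.$$

The Newton step multiplies $u_jt_j$ by $(\alpha_j\beta_j)^2$, and (3.1) follows. q.e.d.

For $m=1$ and $M=1$, system (2.4) is the complex equation $(y+iv)^2=2q$ studied by Cayley. In that case $\nu$ is a multiple of hyperbolic area on each quadrant, and (3.1) is the Schwarz-Pick inequality for the branches of $N^{-1}$.

To integrate (3.1) we need injectivity. The connected components of $\Omega$ are the open orthants of $R^{2m}$.

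**Lemma 3.2.** *Let $M$ be a P-matrix. If $z$ and $z'$ lie in the same open orthant and $N(z)=N(z')\in\Omega$, then $z=z'$.*

**Proof:** Let $(v^+,y^+)$ be the common image. Put $a=(\Delta v)^2/2$ and $d=(\Delta y)^2/2$, and mark the quantities belonging to $z'$ by primes. Since $G$ is quadratic,

$$G(N(z))=(d-Ma,\ \Delta v\Delta y).$$

Hence $d-d'=M(a-a')$ and $a_jd_j=a_j'd_j'>0$ for all $j$. If $a\ne a'$, there is an index with $(a_j-a_j')(d_j-d_j')>0$, which contradicts the equality of the products. Thus $a=a'$.

It follows that the number

$$\frac{1-s_j}{1+s_j}=-\frac{\Delta v_j}{v_j^+}$$

has the same modulus for both points. Its sign is that of $(1-s_j^2)/4=v_j^+y_j^+/(v_jy_j)$, which is also the same for both. So $s=s'$, and (2.2) gives $z=z'$. q.e.d.

For a P-matrix, (2.5) shows that $N$ is defined exactly on

$$\mathcal D=\{z:\ z_j\ne0,\ j\in J\}.$$

We write $N_j(z)$ for the $j$-th pair of $N(z)$.

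**Lemma 3.3.** *Let $M$ be a P-matrix. For $z\in\mathcal D$ and $h\in R^{2m}$ we have*

$$G'(z)h=\Gamma(z)\,\big(|z_j|h_j\big)_{j\in J},\tag{3.2}$$

*where the matrices $\Gamma(z)$ and $\Gamma(z)^{-1}$ are bounded on $\mathcal D$. Moreover, $\|G(z)\|\to\infty$ as $\|z\|\to\infty$, and there is a constant $C_0$ with*

$$|N_j(z)-z_j/2|\le C_0/|z_j|,\qquad z\in\mathcal D,\ j\in J.\tag{3.3}$$

**Proof:** The vector $G'(z)h$ is a sum over $j$ of terms bilinear in $z_j$ and $h_j$. So (3.2) holds with $\Gamma(z)=G'\big((z_j/|z_j|)_{j\in J}\big)$. The normalized points form a compact subset of $\mathcal D$, which gives the bounds on $\Gamma$ and $\Gamma^{-1}$. The other assertions follow from (3.2) and the identities

$$G(z)=\tfrac12G'(z)z-(q,0),\qquad N(z)=\tfrac12z+G'(z)^{-1}(q,0).$$

q.e.d.

For $0<\epsilon\le1$ and $z\in\mathcal D$ define the open convex set

$$B_\epsilon(z)=\Big\{z':\ |z_j'-N_j(z)|<\frac{\epsilon}{1+|z_j|},\ j\in J\Big\}.$$

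An *$\epsilon$-chain* is a finite sequence $z^0,\dots,z^K$ in $\mathcal D$, $K\ge0$, with $z^{k+1}\in B_\epsilon(z^k)$. A *face* is one of the sets $\{z\in\mathcal D:v_j=0\}$ and $\{z\in\mathcal D:y_j=0\}$.

**Lemma 3.4.** *Let $M$ be a P-matrix and $m\ge1$. For every $z^0\in\mathcal D$ and $0<\epsilon\le1$, some $\epsilon$-chain from $z^0$ ends on a face.*

**Proof:** Suppose not. Let $\mathcal R$ be the set of end points of $(\epsilon/2)$-chains from $z^0$ with at least one step.

Take $z\in\mathcal R\cup\{z^0\}$. The open set $B_\epsilon(z)$ meets no face. Each face is dense in its coordinate hyperplane, so $B_\epsilon(z)\subset\Omega$. It follows that

$$\mathcal R=\bigcup_{z\in\mathcal R\cup\{z^0\}}B_{\epsilon/2}(z).\tag{3.4}$$

The same inclusion and (3.3) show that every $z'\in B_{\epsilon/2}(z)$ satisfies

$$\min\{|v_j'|,|y_j'|\}\ge\frac{\epsilon}{2(1+|z_j|)},\qquad |z_j'-z_j/2|\le\frac{C_0+1}{|z_j|}.\tag{3.5}$$

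Use the first inequality when $|z_j|$ is below a suitable constant and the second when it is above. This gives $|z_j'|\ge c_0$ with a fixed $c_0>0$. For $z\in\mathcal R$ the second inequality now yields

$$|z_j'|\le|z_j|/2+(C_0+1)/c_0,$$

so $\mathcal R$ is bounded. By the first inequality, the closure of $\mathcal R$ is then a compact subset of $\Omega$. Hence $\nu(\mathcal R)<\infty$.

Since $\mathcal R$ is bounded, each set in the union (3.4) contains a ball about $N(z)$ of a fixed radius $r>0$. Therefore $\mathcal R$ has finitely many connected components. Let $W$ be one of largest measure $\nu$. The connected set $N(W)\subset\mathcal R$ lies in a component $W'$. The set $W$ lies in one orthant, so $N$ is injective on $W$ by Lemma 3.2. Lemma 3.1 and a change of variables give

$$\nu(N(W))\ge\nu(W).$$

But $W'$ contains the whole $r$-neighbourhood of the bounded set $N(W)$. It therefore contains a nonempty open set disjoint from $N(W)$. Thus $\nu(W')>\nu(W)$, a contradiction. q.e.d.

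Let $(u^*,t^*)$ be the solution of (2.3) for a P-matrix. If $u_j^*=t_j^*=0$ for some $j$, the roots of $G$ lie outside $\mathcal D$, so we need a substitute for them. Call $z\in\mathcal D$ an *$\epsilon$-rest point* if

$$(u_j,t_j)=(u_j^*,t_j^*)\ \text{ when }u_j^*+t_j^*>0,\qquad |z_j|<\epsilon\ \text{ when }u_j^*+t_j^*=0.$$

At such a point the solution of (2.6) is

$$s_j=\begin{cases}1,&u_j^*>0,\\-1,&t_j^*>0,\\0,&\text{otherwise},\end{cases}\qquad\text{so that}\quad Us=u^*.\tag{3.6}$$

Thus $N_j(z)=z_j$ in the first two cases and $N_j(z)=z_j/2$ in the third. In particular $z\in B_\epsilon(z)$, so a chain may stay at $z$ for any number of steps.

**Theorem 3.5.** *Let $M$ be a P-matrix. For every $q\in R^m$, $z^0\in\mathcal D$ and $0<\epsilon\le1$, some $\epsilon$-chain from $z^0$ ends at an $\epsilon$-rest point.*

**Proof:** We use induction on $m$, the case $m=0$ being trivial. By Lemma 3.4 we may start on a face. Renumbering and principal pivots preserve $N$, chains and rest points. We may therefore suppose that the face is $v_m=0$.

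On this face the first $m-1$ equations of (2.6) are those of the reduced problem, which has the leading principal submatrix of $M$ and the first $m-1$ entries of $q$. The last equation gives

$$N_m(z)=\Big(0,\ \frac{y_m}2+\frac{h}{y_m}\Big),\qquad h=q_m+\sum_{i<m}M_{mi}u_is_i.\tag{3.7}$$

Every $\epsilon$-chain of the reduced problem lifts to an $\epsilon$-chain on the face: at each step keep $v_m=0$, and take a nonzero $y_m$ close enough to the value in (3.7). By the induction hypothesis we can bring the first $m-1$ pairs to a rest point of the reduced problem and hold them there. By (3.6), $h$ is then the constant

$$h=q_m+\sum_{i<m}M_{mi}u_i',$$

where $u'$ solves the reduced problem. We distinguish two cases.

(1) $h\ge0$. Then $u^*=(u',0)$ and $t_m^*=h$. If $h>0$, (3.7) is Heron's iteration, and $y_m$ converges to $\sqrt{2h}$ or $-\sqrt{2h}$. After finitely many steps the chain can jump to the limit. If $h=0$, then $y_m$ is halved until $|y_m|<\epsilon$. Either way we reach an $\epsilon$-rest point.

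(2) $h<0$. The substitution $y_m=\sqrt{-2h}\,\cot\theta$ turns (3.7) into $\theta\mapsto2\theta$. The angles $\pi i/2^l$, with $i$ odd and $l\ge2$, are dense. Choose the next $y_m$ to have such an angle, and then follow (3.7) exactly. The values remain finite and nonzero until, after $l-1$ steps, $N_m(z)=(0,0)$. At that step choose the next pair to be $(v_m,0)$ with a small $v_m\ne0$. The chain is now on the opposite face $y_m=0$.

If $u_m^*$ were zero, uniqueness for the reduced problem would give $h=t_m^*\ge0$. Hence $u_m^*>0$ and $t_m^*=0$. Exchange $u_m$ and $t_m$ and repeat the construction on the new face. By the same uniqueness argument, the new constant $h$ equals the old $u_m^*$, which is positive. So case (1) applies. q.e.d.

The next lemma is a standard drift argument (cf. [13]). We include its short proof.

**Lemma 3.6.** *Let $Y\subset X\subset R^{2m}$ be open sets. Let $\Phi:X\times B\to R^{2m}$ be continuous, with $\Phi(z,\zeta^0)\in X$ almost surely for every $z\in X\setminus Y$. Consider the iteration $z^{k+1}=\Phi(z^k,\zeta^k)$, and assume the following.*

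*(a) There are a continuous $V:X\to[0,\infty)$ with compact sublevel sets, and constants $0<\beta<1$ and $C>0$, such that*

$$\mathbf E\,V(\Phi(z,\zeta^0))\le\beta V(z)+C,\qquad z\in X\setminus Y.$$

*(b) For every $z^0\in X$, some finite choice of vectors $\zeta^k\in B$ keeps the iterates in $X$ and leads to $Y$.*

*Then, for every $z^0\in X$, the first index $\kappa$ with $z^\kappa\in Y$ satisfies $\mathbf P(\kappa\ge k)\le C'\vartheta^k$ for some $C'$ and some $\vartheta<1$.*

**Proof:** Put $\bar C=C/(1-\beta)$ and $L=4\bar C/(1-\beta)$. By continuity, the conclusion of (b) persists under small changes of $z^0$ and of the chosen vectors $\zeta^k$. Since $\{V\le L\}$ is compact, there are $K\ge1$ and $\omega>0$ such that $\mathbf P(\kappa<K)\ge\omega$ for every start in this set.

For an arbitrary start let $\pi_k=\mathbf P(\kappa\ge k)$ and $e_k=\mathbf E[V(z^k);\kappa\ge k]$. Condition (a) gives $e_{k+1}\le\beta e_k+C\pi_k$, and hence

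$$e_{k+K}\le\beta e_k+\bar C\pi_k.$$

The event $\{\kappa\ge k,\ V(z^k)\le L\}$ has probability at least $\pi_k-e_k/L$. Therefore

$$\pi_{k+K}\le(1-\omega)\pi_k+\omega e_k/L.$$

These inequalities show that every $K$ steps multiply $\pi_k+\omega e_k/(2\bar C)$ by at most $\max\{1-\omega/2,\ (1+\beta)/2\}<1$. q.e.d.

We can now prove the main result.

**Theorem 3.7.** *Suppose that $M$ is positive semidefinite and (2.3) has a solution, or that $M$ is a P-matrix. The first case includes (1.1) under A1. Let $z^0\in\Omega$ and $0<\eta\le1/4$ be arbitrary.*

*(a) For $0<\tau<1$, Algorithm 1 stops with probability one. Its final index $\kappa$ satisfies $\mathbf P(\kappa\ge k)\le C\vartheta^k$, where $C$ and $\vartheta<1$ may depend on the problem, $\eta$, $\tau$ and $z^0$. As $\tau\to0$, the distance of the output from the solution set is $O(\tau^2)$, with a constant depending only on the problem.*

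*(b) Suppose in addition that $G'$ is nonsingular at a root, as it is under A2, and let $\tau=0$. Then $z^k$ converges Q-quadratically to a root with probability one. For $0<\delta\le1/2$, the expected number of iterations needed to come within distance $\delta$ of a root is at most $C'+\log_2\log_2(1/\delta)$, where $C'$ does not depend on $\delta$.*

**Proof:** Fix $0<\tau<1$. We apply Lemma 3.6 with

$$X=\{z:\ y_j\ne0,\ j\in J\},\qquad Y=\{z\in X:\ \|\Delta z\|<\tau\},$$

and $\Phi(z,\zeta)=N(z)+\sigma(z)\zeta$. By (2.5), $\Phi$ is defined and continuous on $X\times B$. On $X\setminus Y$ we have

$$\eta\tau^2\ell(z)\le\sigma(z)\le\ell(z)/4.\tag{3.8}$$

(1) *The drift condition.* Put

$$\lambda(z)=\frac{\min_j|y_j|}{1+\|z\|}\in(0,1).$$

Cramer's rule for (2.6), together with (2.5), gives $\|s\|\le C(1+\|z\|)^{-2}\lambda(z)^{-2m}$. By (2.2), both $\|N(z)\|$ and $\|\Delta z\|$ are then at most $\|z\|/2+C\lambda(z)^{-2m}$. So $z'=\Phi(z,\zeta^0)$ satisfies

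$$\|z'\|\le\tfrac78\|z\|+C_1\lambda(z)^{-2m}$$

with a constant $C_1>0$. Let $\alpha=1/(4m)$ and $\beta=(7/8)^\alpha$, and define

$$V(z)=\|z\|^\alpha+\beta^{-1}C_1^\alpha\,\lambda(z)^{-1/2}.$$

The sublevel sets of $V$ are compact subsets of $X$, and $\|z'\|^\alpha\le\beta V(z)$.

Since $1+\|z'\|\le2\ell(z)$, we also have

$$\lambda(z')^{-1/2}\le\sqrt2\,\sum_{j\in J}|y_j'/\ell(z)|^{-1/2}.$$

By (3.8), the density of $y_j'/\ell(z)$ is bounded uniformly for $z\in X\setminus Y$. The expectation of the right-hand side is therefore uniformly bounded. This proves condition (a) of Lemma 3.6.

(2) *A regularized problem.* For $0<\mu\le1$, the matrix $M_\mu=M+\mu^2I$ is a P-matrix. Let $N^\mu$ be its Newton map and $(u^\mu,t^\mu)$ the solution of its complementarity problem, with the same $q$. We claim that $u^\mu$ stays bounded as $\mu\to0$.

If $M$ is positive semidefinite and $(u^*,t^*)$ solves (2.3), then

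$$0\ge(u^\mu-u^*)^T(t^\mu-t^*)\ge\mu^2(u^\mu-u^*)^Tu^\mu,$$

so $\|u^\mu\|\le\|u^*\|$. If $M$ is a P-matrix, the nonzero part of $u^\mu$ equals $-((M_\mu)_{II})^{-1}q_I$ for one of finitely many sets $I$, and each $M_{II}$ is nonsingular. This proves the claim. We can thus fix $\mu$ so small that

$$3\mu<\eta\tau^2,\qquad \mu^2\Big(1+2\sum_{j\in J}u_j^\mu\Big)<\tau^2.\tag{3.9}$$

Define $\phi:\mathcal D\to X$ by

$$\phi(v,y)=(v,\tilde y),\qquad \tilde y_j=\mathrm{sign}(y_j)\sqrt{y_j^2+\mu^2v_j^2},$$

where $\mathrm{sign}(0)=1$. This map replaces $T$ by $T+\mu^2U$. Hence (2.6) for $M$ at $z=\phi(\bar z)$ is the same system as (2.6) for $M_\mu$ at $\bar z$, and it has the same solution $s$. Since $|\tilde y_j-y_j|\le\mu|v_j|$ and $|\Delta v_j|=|v_j||1-s_j|/2$, formula (2.2) gives

$$\|\phi(\bar z)-\bar z\|\le\mu\|\bar z\|,\qquad \|N(z)-N^\mu(\bar z)\|\le\mu\|\Delta z\|.\tag{3.10}$$

Here $\Delta z=N(z)-z$ is the step for the original matrix. These bounds hold on all of $\mathcal D$.

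(3) *A path to $Y$.* Given $z^0\in X$, choose $\bar z^1\in\mathcal D$ with $\|\bar z^1-N(z^0)\|<\mu$. Put $\epsilon=\mu/\sqrt m$. Theorem 3.5, applied to $M_\mu$, provides an $\epsilon$-chain $\bar z^1,\dots,\bar z^K$ that ends at a rest point. Set $z^k=\phi(\bar z^k)$ for $1\le k\le K$.

For $0\le k<K$, the choice of $\bar z^1$ and (3.10) give

$$\|\bar z^{k+1}-N(z^k)\|\le\mu+\mu\|\Delta z^k\|\le\mu\,\ell(z^k).$$

In particular $\|\bar z^{k+1}\|\le2\ell(z^k)$. Using (3.10) once more, we obtain

$$\|z^{k+1}-N(z^k)\|\le3\mu\,\ell(z^k).$$

By (3.8) and (3.9), the step from $z^k$ to $z^{k+1}$ is produced by some $\zeta^k\in B$ whenever $z^k\notin Y$.

At $z^K$ the vector $s$ is given by (3.6) for the regularized problem. If $s_j=1$, then $|\Delta z_j^K|^2=2\mu^2u_j^\mu$. If $s_j=-1$, then $\Delta z_j^K=0$. If $s_j=0$, then $|\Delta z_j^K|=|z_j^K|/2<\epsilon$. Hence $z^K\in Y$ by (3.9). Cutting the path at its first visit to $Y$ proves condition (b) of Lemma 3.6, and the tail bound follows.

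(4) *Accuracy of the output.* By (2.7), at every point of $Y$ we have

$$-\tau^2/2\le\min\{\hat u_j,\hat t_j\}\le0,\qquad j\in J.$$

We use Robinson's error bound [17]: for a solvable problem (2.3) there are $\tau_0,C>0$ such that the distance of $u$ from the solution set is at most $C\|\min\{u,Mu+q\}\|$ whenever this norm is at most $\tau_0$. It shows that $(\hat u,\hat t)$ is within $O(\tau^2)$ of the solution set. The same holds for $x^+$, which is an affine function of $(\hat u,\hat t)$. This completes (a).

(5) *Quadratic convergence.* A nonsingular root gives an isolated solution of (2.3). The solution set is convex in the semidefinite case [4] and is a single point for a P-matrix. So the solution is unique. The roots of $G$ differ only in the signs of their entries, and all of them are nonsingular by (2.5).

Near a root $z^*$, both $\|N(z)-z^*\|$ and $\sigma(z)$ are $O(\|z-z^*\|^2)$. Hence there are $L\ge1$ and $0<r\le1/(2L)$ such that

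$$\|z^{k+1}-z^*\|\le L\|z^k-z^*\|^2\quad\text{whenever}\quad\|z^k-z^*\|\le r,$$

for every root $z^*$ and every value of $\zeta^k$. By part (4) and (2.7), we can fix $\tau>0$ so small that every point of $Y$ is within $r$ of a root. The run without a stopping test enters this set $Y$ at an index $\kappa$ of finite expectation. From then on it converges Q-quadratically, with $\|z^{\kappa+i}-z^*\|\le2^{-2^i}$. This proves (b). q.e.d.

For (1.1) under A1 and A2, formula (2.7) shows that the vector $x^{k+1}=x^+$ computed at $z^k$ has error $O(\|z^k-z^*\|^2)$. So $(x^k,v^k,y^k)$ also converges Q-quadratically.

Because $\eta$ may be arbitrarily small, the theorem has a consequence for the exact iteration.

**Corollary 3.8.** *Let $M$ be positive semidefinite with (2.3) solvable, or let $M$ be a P-matrix. Let $S$ be a nonempty compact set on which $G'$ is nonsingular, and suppose that $N(S)\subset\mathrm{int}\,S$. Then $S$ contains a root of $G$. In particular, every asymptotically stable periodic orbit of $N$ is a root.*

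**Proof:** Choose $\eta$ so small that, on $S$, $\sigma$ is less than the distance from $N(S)$ to the complement of $S$. Started in $\Omega\cap\mathrm{int}\,S$, Algorithm 1 never leaves $S$. Theorem 3.7(a), applied for every $\tau$, gives $\inf_{z\in S}\|N(z)-z\|=0$. By compactness $N$ has a fixed point in $S$, and a fixed point is a root.

An asymptotically stable periodic orbit has a neighbourhood $S$ of this kind inside its basin of attraction. The fixed point in $S$ must then be the orbit itself. q.e.d.

Finally we treat the truncated version.

**Theorem 3.9.** *Let $M$ be a P-matrix, $z^0\in\Omega$ and $\eta>0$. For $0<\tau<1$, Algorithm 2 stops with probability one, and its number of iterations has a geometric tail. If the solution of (2.3) is strictly complementary and $\tau=0$, then $z^k$ converges Q-quadratically to a root with probability one.*

**Proof:** Fix $0<\tau<1$. We apply Lemma 3.6 with $X=\mathcal D$ and $Y=\{z\in\mathcal D:\|G(z)\|<\tau\}$. By (3.2), the iterate following $z$ is

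$$z_j'=N_j(z)+g_j/|z_j|,\qquad g=\Gamma(z)^{-1}\gamma.$$

For $z\notin Y$, the vector $g$ is uniformly distributed in an ellipsoid that lies between two fixed balls about the origin. Hence each pair $g_j$ is bounded and has a bounded planar density, uniformly in $z$. With (3.3) this gives

$$|z_j'-z_j/2|\le C_2/|z_j|,\qquad \mathbf E\,|z_j'|^{-1}\le C_3|z_j|.$$

The second bound holds because $1/|\cdot|$ is locally integrable in the plane. For large $|z_j|$ the first bound gives $|z_j'|\ge1$. So $\mathbf E|z_j'|^{-1}$ is uniformly bounded. Condition (a) therefore holds with $\beta=1/2$ and

$$V(z)=\sum_{j\in J}\big(|z_j|+2C_2/|z_j|\big).$$

By (3.2), each step of an $\epsilon$-chain leaves a residual $O(\epsilon)$ in the Newton equation, uniformly on $\mathcal D$. At an $\epsilon$-rest point $\|G\|=O(\epsilon^2)$. For small $\epsilon$ these quantities are below $\eta\tau^2$ and $\tau$, respectively. Theorem 3.5 then gives condition (b), and the first assertion follows.

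Under strict complementarity the roots lie in $\mathcal D$ and are nonsingular. Since $\|G(z)\|\to\infty$ as $\|z\|\to\infty$, the set $Y$ lies in any prescribed neighbourhood of the roots once $\tau$ is small. Near a root $z^*$ we have $\|\gamma^k\|=O(\|z^k-z^*\|^2)$. The proof ends as in part (5) of Theorem 3.7. q.e.d.

## 4. Examples and Limits of the Results

The first two examples show that the choice of the system (1.2) matters. The last two show that neither the errors nor the quadratic structure can simply be dropped. All four can be checked by hand.

**Example 1** (only the slack is squared). Minimize $x^2/2-x$ subject to $x=y^2/2$. The Lagrange system is

$$x-1-u=0,\qquad x-y^2/2=0,\qquad uy=0.$$

It has the nonsingular root $(x,u,y)=(0,-1,0)$, while the minimizer is $x=1$. Newton's method started near this root stays near it under all sufficiently small errors.

**Example 2** (the semismooth Newton method). Following [5], take

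$$M=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad q=\begin{pmatrix}-2\\-1\\3\end{pmatrix}.$$

The leading principal minors are $4,11,2$, so $M$ is positive definite. Newton's method for $\min\{u,Mu+q\}=0$ runs through the cycle in Table I.

| Step | $u$ | $Mu+q$ |
|---|---|---|
| 0, 3, ... | $(0,\ 0,\ 0)$ | $(-2,\ -1,\ 3)$ |
| 1, 4, ... | $(13/11,\ -6/11,\ 0)$ | $(0,\ 0,\ -2/11)$ |
| 2, 5, ... | $(-1/3,\ 0,\ -2/3)$ | $(0,\ 2/3,\ 0)$ |

Table I. A stable cycle of the semismooth Newton method

That Newton map is constant near each of the three points, so the cycle survives all sufficiently small errors. Algorithms 1 and 2 solve the same problem to any tolerance with probability one.

**Example 3** (exact steps). Let

$$M=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad q=\begin{pmatrix}-25\\11\end{pmatrix}.$$

The solution is $u^*=(13,1)$, $t^*=0$. At the start $u=t=(1,1)$, equation (2.6) gives $s=(8,-1)$. One exact step therefore produces $v_2=0$. By (2.2) this persists as long as the iteration is defined, although $u_2^*=1$. So Theorem 3.7 is false for $\eta=0$.

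**Example 4** (a nonquadratic objective). There is a smooth strongly convex $f:R\to R$ with $f'(x)=x+1$ near $x=1$ and $f'(x)=x-1$ near $x=-1$. Newton's method maps a neighbourhood of each of these points to the other point. This cycle survives small errors. For general nonlinear programs, a safeguard such as the hybrid scheme of [10, 15] is therefore still needed.

Our results have three further limits. First, the constants in Theorems 3.7 and 3.9 come from compactness, and we have no bound on their growth with $m$ or $1/\eta$. Second, the errors are random, so the deterministic residuals of a conjugate gradient solver are not covered. Third, Corollary 3.8 does not decide whether the exact iteration converges from a dense set of starting points. That question remains open.
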